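\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Multi-Task Privacy for Arbitrary Tasks of Independent Components, Within a Factor Linear in the Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder discloses one message to serve $L$ tasks, and the message may leak at most $\epsilon$ nats about private data. The source and the private data consist of independent pairs of finite random variables. Zamani, Daei, Oechtering and Skoglund bounded the optimal weighted utility up to additive terms when each task is a subvector of the source. We let the tasks be arbitrary functions and determine the optimum in closed form within a factor $O(d)$, where $d$ is the largest number of tasks that read one component.

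The factor does not depend on the distribution, the alphabets, the leakage budget, the number of tasks, or the number of components that a task reads. In particular, one perfectly private message gives every task an $\Omega(1/d)$ fraction of the utility that it could obtain alone under perfect privacy. This order is optimal, already for subvectors of a binary source. The absolute constant is not optimized. If a logarithmic additive loss per task is allowed, we obtain bounds with the sharp factor $d$.
\end{abstract}

\section{Introduction}
In semantic communication the receiver wants certain functions of the source, called tasks. When the source is correlated with private data, tasks can compete with one another. Two messages may each be independent of the private data and still reveal it together. The question of this paper is how much utility is lost because one message has to serve all tasks.

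In \cite{shkel}, a single task is studied under perfect privacy by means of the Functional Representation Lemma. In \cite{zos}, this lemma and the Strong Functional Representation Lemma (SFRL) of \cite{sfrl} are extended to positive leakage. At zero leakage, the results of \cite{hill,flamich} determine the single-task optimum within one nat in terms of the functional information, and \cite{li} finds the optimal asymptotic constant in the SFRL. In \cite{coban}, it is shown to be NP-complete to decide whether the elementary upper bound on this optimum is attained.

In \cite{liu}, several subvector tasks are considered, with each private component a function of the corresponding source component. In \cite{multiuser} and in the work of Zamani, Daei, Oechtering and Skoglund \cite{src}, which is our starting point, each component pair has an arbitrary law. The tasks are still subvectors, and the problem is split into componentwise problems at the price of additive terms. These terms can exceed the optimum by an arbitrarily large factor.\footnote{Our comparisons refer to \cite{src}. We have not seen the text of the later journal article \cite{journal}.}

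We remove the restriction to subvectors and obtain a multiplicative decomposition. If each component is read by at most $d$ tasks, the multi-task problem equals $L$ separate single-task problems with a shared budget, up to a factor $O(d)$. Small $d$ does not mean that few tasks overlap. If the components are the edges of a complete graph and each task reads the edges at one vertex, then $d=2$ and every two tasks overlap. Time sharing gives each task a fraction $1/L$ of its utility, while our mechanism gives a constant fraction.

Several of our tools are standard. We use Shearer's inequality for relative entropy \cite{madiman}, as in the study of read-$k$ families \cite{gavinsky}. Activating each task with probability of order $1/d$ follows the rounding of sparse packing programs \cite{bansal}. Privacy is enforced by a randomized Rosenblatt transform \cite{rosenblatt}. The main new step is Lemma~\ref{lem:prefix}, which controls the interference between tasks even when their utility comes from rare events.

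\section{System Model and Problem Formulation}
Logarithms are natural. Private data and sources have finite alphabets, and symbols of probability zero are discarded.

\textbf{Single-task scenario:}
For private data $S$ and a task $Y=h(X)$, the trade-off at leakage $\epsilon\ge0$ is
\[
h_\epsilon(P_{SY})=\sup_{P_{U|SY}:\ I(U;S)\le\epsilon} I(U;Y).
\]

\textbf{Multi-task scenario:}
Let $S=(S_1,\dots,S_N)$ and $X=(X_1,\dots,X_N)$, with $P_{SX}=\prod_iP_{S_iX_i}$ as in \cite{src}. Task $j\in\{1,\dots,L\}$ is $Y_j=h_j(X_{A_j})$, where $A_j\subseteq\{1,\dots,N\}$ and $h_j$ is any function. The \emph{overlap} is
\[
d=\max_i|\{j:i\in A_j\}|,
\]
and we assume $d\ge1$. For weights $\lambda_j\ge0$, define
\[
h^L_\epsilon=\sup_{P_{U|SY_1\cdots Y_L}:\ I(U;S)\le\epsilon}\ \sum_{j=1}^L\lambda_jI(U;Y_j).
\]
The model of \cite{src} is the case $Y_j=X_{A_j}$.

We write $h^{(j)}_\epsilon=h_\epsilon(P_{S_{A_j}Y_j})$ for the optimum of task $j$ alone. It equals $h_\epsilon(P_{SY_j})$, because a message generated from $(S_{A_j},Y_j)$ satisfies $I(U;S)=I(U;S_{A_j})$.

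\begin{remark}
In \cite{src} the message has the form $U=f(X)+M$, where $f(X)$ is a semantic known to the encoder and $M$ is designed noise. Any finite $U$ takes this form after we label its values by reals and put $M=U-f(X)$. We therefore design $U$ directly.
\end{remark}

\section{Main Results}
\textbf{Single-task scenario:}
We first define the quantity that appears in the closed form. Let $p_y(s)=P_{Y|S}(y|s)$ and
\begin{equation}\label{eq:J}
w_y(t)=\frac{\Pr\{p_y(S)>t\}}{P_Y(y)},\qquad
J(P_{SY})=\sum_yP_Y(y)\int_0^1w_y(t)\ln w_y(t)\,dt .
\end{equation}
Each $w_y$ is a step function and a probability density on $[0,1]$, so $J$ is a finite sum and $J\ge0$. A change of variable gives $J=H(Y)-I_F(S\to Y)$, where $I_F$ is the functional information. In this notation, \cite[Prop.~1]{sfrl} and \cite[Th.~1]{flamich} give $J-1\le h_0\le J$. We need a converse for positive leakage.

\begin{lemma}\label{lem:conv}
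Every $U$ satisfies $I(U;Y)\le2J(P_{SY})+2I(U;S)$.
\end{lemma}
\textbf{Proof:} See Appendix A.

\medskip
\textbf{Multi-task scenario:}
Let $P=\prod_iP_i$ be a product law, let $Q$ be any law on the same space, and let $\beta_A\ge0$. Shearer's inequality states that
\begin{equation}\label{eq:shearer}
\sum_A\beta_A\KL(Q_A\|P_A)\le\Big(\max_i\sum_{A\ni i}\beta_A\Big)\KL(Q\|P).
\end{equation}
Indeed, if $k_i\ge0$ are the terms of the chain rule for $\KL(Q\|P)$, then convexity gives $\KL(Q_A\|P_A)\le\sum_{i\in A}k_i$.

Put $J_j=J(P_{SY_j})=J(P_{S_{A_j}Y_j})$ and $c=10^{-10}$. The first theorem is the achievability result behind the decomposition.

\begin{theorem}\label{th:perfect}
For independent component pairs and arbitrary tasks of overlap $d$, there is a finite message $U$, generated from $(S,Y_1,\dots,Y_L)$, such that
\[
I(U;S)=0\qquad\text{and}\qquad I(U;Y_j)\ge\frac{4c}{d}J_j\quad\text{for every }j .
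\]
\end{theorem}
\textbf{Proof:} Appendix B splits each task into events whose conditional probability given $S$ is known within a factor of two. Appendix C discloses one bit for each such event, in decreasing order of utility per nat of entropy used, and bounds the resulting utility.

\begin{theorem}\label{th:main}
Consider independent component pairs, arbitrary tasks of overlap $d$, and any $\epsilon\ge0$. Call $(\epsilon_1,\dots,\epsilon_L)$ admissible if $\epsilon_j\ge0$ and $\sum_j\epsilon_j\le d\epsilon$.
\begin{enumerate}
\item[(a)] If $I(U;S)\le\epsilon$, then some admissible vector satisfies $I(U;Y_j)\le h^{(j)}_{\epsilon_j}$ for all $j$.
\item[(b)] For every admissible vector there is a finite message $U$ with $I(U;S)\le\epsilon$ and $I(U;Y_j)\ge\frac cd\,h^{(j)}_{\epsilon_j}$ for all $j$.
\item[(c)] For all weights $\lambda_j\ge0$,
\begin{equation}\label{eq:main}
\frac{2c}{d}\,\Phi\le h^L_\epsilon\le2\Phi,
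\end{equation}
where
\[
\Phi=\sum_j\lambda_jJ_j+\max\Big\{\sum_j\lambda_jb_j:\ 0\le b_j\le H(Y_j),\ \sum_jb_j\le d\epsilon\Big\}.
\]
\end{enumerate}
\end{theorem}
The maximum in $\Phi$ is attained by filling the $b_j$ in decreasing order of $\lambda_j$.

\textbf{Proof:}
For (a), take $\epsilon_j=I(U;S_{A_j})$. Apply \eqref{eq:shearer} with $Q=P_{S|U=u}$ and $P=P_S$, and average over $u$. This gives $\sum_j\epsilon_j\le dI(U;S)$. The utility bound is the definition of $h^{(j)}_{\epsilon_j}$.

For an admissible vector put $b_j=\min\{\epsilon_j,H(Y_j)\}$. Lemma~\ref{lem:conv} and $I(U;Y_j)\le H(Y_j)$ give
\begin{equation}\label{eq:single}
h^{(j)}_{\epsilon_j}\le2(J_j+b_j).
\end{equation}
Together with (a), this proves the upper bound in \eqref{eq:main}.

Now let $(b_j)$ be any vector allowed in the definition of $\Phi$. Let $U'$ reveal each $Y_j$ independently with probability $b_j/(dH(Y_j))$, where $0/0=0$, and erase it otherwise. Then $I(U';S)\le\sum_jb_j/d\le\epsilon$ and $I(U';Y_j)\ge b_j/d$. Use a disclosed fair coin to choose between $U'$ and the message of Theorem~\ref{th:perfect}. The resulting $U$ has leakage at most $\epsilon$, and
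\[
I(U;Y_j)\ge\frac{4cJ_j+b_j}{2d}\ge\frac{2c}{d}(J_j+b_j).
\]
This proves the lower bound in \eqref{eq:main}, and by \eqref{eq:single} it proves (b). \hfill$\square$

\medskip
For tasks of large conditional entropy, successive use of the SFRL gives a much better constant.

\begin{theorem}\label{th:large}
For independent component pairs, arbitrary tasks of overlap $d$, and $\epsilon\ge0$, let
\[
\Psi=\sum_j\lambda_jH(Y_j|S)+\max\Big\{\sum_j\lambda_jb_j:\ 0\le b_j\le I(S;Y_j),\ \sum_jb_j\le d\epsilon\Big\}
\]
and $\ell_j=\ln(H(Y_j)+1)+4$. Then
\[
\frac{\Psi}{d}-\sum_j\lambda_j\ell_j\le h^L_\epsilon\le\Psi .
\]
\end{theorem}
\textbf{Proof:}
We have $I(U;Y_j)\le H(Y_j|S)+\min\{I(U;S_{A_j}),I(S;Y_j)\}$. The upper bound follows as in Theorem~\ref{th:main}(a).

For the lower bound, assume $\lambda_1\ge\dots\ge\lambda_L$, take maximizing $b_j$, and put $S'_j=(S,Y_1,\dots,Y_{j-1})$. The SFRL \cite[Th.~1]{sfrl}, converted to nats, gives a variable independent of $S'_j$ whose mutual information with $Y_j$ is at least $H(Y_j|S'_j)-\ln(I(S'_j;Y_j)+1)-4$. Using a disclosed coin, let $U_j$ be $Y_j$ with probability $b_j/(dI(S'_j;Y_j))$ and be this variable otherwise. Then
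\[
I(U_j;S'_j)=b_j/d,\qquad I(U_j;Y_j)\ge H(Y_j|S'_j)+b_j/d-\ell_j .
\]
Generate each $U_j$ from $(S'_j,Y_j)$ with fresh randomness, and let $U=(U_1,\dots,U_L)$. Then $(U_1,\dots,U_{j-1})-S'_j-U_j$ is a Markov chain, so $I(U;S)\le\sum_jI(U_j;S'_j)\le\epsilon$. For every $l$, \eqref{eq:shearer} applied given $S$ yields
\[
\sum_{j\le l}H(Y_j|S)\le\sum_{j\le l}I(X_{A_j};Y_1,\dots,Y_l|S)\le dH(Y_1,\dots,Y_l|S)=d\sum_{j\le l}H(Y_j|S'_j).
\]
Multiply by $\lambda_l-\lambda_{l+1}$, with $\lambda_{L+1}=0$, and sum over $l$. This gives $\sum_j\lambda_jH(Y_j|S'_j)\ge\frac1d\sum_j\lambda_jH(Y_j|S)$, and the lower bound follows. \hfill$\square$

\medskip
The following examples have $\epsilon=0$ and unit weights.

\begin{example}
Let $N=1$, let $X=(Y_1,\dots,Y_d)$ be uniform on $\mathbb Z_q^d$, and let $S=(Y_j-Y_1)_{j\le d}$. Each $Y_j$ is independent of $S$, so $h_0^{(j)}=J_j=\ln q$ and $\Phi=\Psi=d\ln q$. If $U$ is independent of $S$, then
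\[
\sum_jI(U;Y_j)\le I(U;X)\le H(X|S)=\ln q .
\]
Thus the order $1/d$ in Theorems~\ref{th:perfect} and~\ref{th:main} is optimal. Letting $q\to\infty$ shows that the coefficient $1/d$ in Theorem~\ref{th:large} cannot be increased.
\end{example}

\begin{example}\label{ex:grid}
The same loss occurs for subvector tasks. Index the components by $\{1,\dots,d\}^d$ and let the tasks be the subvectors along axis-parallel lines, so that $N=L=d^d$. Let $X_i$ be a uniform sign, and let $S_i$ be $X_i$ erased with probability $\delta$. Fix $d$ and let $\delta\to0$.

To serve one line, disclose the product of its signs if the line contains an erasure, and an independent uniform sign otherwise. This message is independent of $S$. Pinsker's inequality gives
\[
h_0^{(j)}\ge\tfrac12\big(1-(1-\delta)^d\big)^2=\tfrac12d^2\delta^2+O(\delta^3).
\]

Now let $U$ be any message independent of $S$. Given $U=u$, the density of $X$ with respect to the uniform law is $1+\delta\sum_ix_ig_i(x_{-i})+O(\delta^2)$, uniformly in $u$. Here $g_i\in[-1,1]$ is the conditional mean of $X_i$ when only component $i$ is erased. Expand $x_ig_i=\sum_{C\ni i}a_{i,C}\prod_{k\in C}x_k$. Parseval's identity gives $\sum_Ca_{i,C}^2\le1$, and
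\[
\KL(P_{X_A|U=u}\|P_{X_A})=\frac{\delta^2}{2}\sum_{\emptyset\ne C\subseteq A}\Big(\sum_{i\in C}a_{i,C}\Big)^2+O(\delta^3).
\]
A singleton lies in $d$ lines. A larger subset of a line lies in that line only and has at most $d$ elements. By the Cauchy--Schwarz inequality, $h_0^L\le\frac12Nd\delta^2+O(\delta^3)$. Hence $h_0^L\le(1/d+o(1))\sum_jh_0^{(j)}$.
\end{example}

\subsection*{Comparison}
\textbf{Scenario 1: small utilities.}
In Example~\ref{ex:grid} the optimum has order $\delta^2$. For small $\delta$, the lower bounds of \cite[Th.~4]{src} are negative, and the upper bound of \cite[Th.~3]{src} stays away from zero. For one line, the lower bounds of \cite[Th.~1]{src} and the bound $J-1$ are negative, and the upper bound $H(Y|S)$ has order $\delta$. Both sides of \eqref{eq:main} have order $\delta^2$.

\textbf{Scenario 2: componentwise mechanisms.}
Take a single task consisting of $k$ of the erased signs above. By the same calculations, perfectly private mechanisms of the product form used in \cite[Th.~2]{src} obtain at most $k\delta^2/2+O(\delta^3)$, whereas the optimum is at least $k^2\delta^2/2+O(\delta^3)$. So these mechanisms cannot give Theorem~\ref{th:main}, even for $d=1$.

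\begin{remark}
Because $c$ is very small, the lower bound in \eqref{eq:main} is a statement about order. On a given subvector instance the additive lower bounds may be numerically larger. We do not determine the best $c$, and we do not claim that the mechanism is computationally efficient.
\end{remark}

\section*{Appendix A: Proof of Lemma~\ref{lem:conv}}
We use the Gibbs inequality $\E_Qf\le\KL(Q\|P)+\ln\E_Pe^f$. Let
\[
g_y=\sqrt{P_{Y|U}(y|U)/P_Y(y)},\qquad \mu_y(\tau)=\E\max\{g_y,\tau\}.
\]
Then $g_y$ is bounded, $\E g_y^2=1$, and $I(U;Y)=2\E\ln g_Y$.

Fix $s$ and numbers $\tau_y>0$. We have $g_Y/\tau_Y\le1+\sum_y(g_y/\tau_y-1)^+$, and the right side is a function of $U$. The Gibbs inequality and the subadditivity of $x\mapsto\ln(1+x)$ give
\begin{equation}\label{eq:A1}
\E[\ln g_Y|S=s]\le\KL(P_{U|S=s}\|P_U)+\sum_y\Big(p_y(s)\ln\tau_y+\ln\frac{\mu_y(\tau_y)}{\tau_y}\Big).
\end{equation}

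Fix $y$ and drop it from the notation. Put $G(\tau)=\Pr\{g\le\tau\}$ and $F(\tau)=\tau G(\tau)/\mu(\tau)$. The function $F$ is nondecreasing and right-continuous, is at most $\tau/\E g$, and equals one for large $\tau$. Hence it is the distribution function of $\rho(T)$, where $T$ is uniform on $(0,1)$ and $\rho$ is positive, bounded and nonincreasing, with $\ln\rho$ integrable. Since $\mu'=G$ almost everywhere,
\[
\ln\frac{\mu(\tau)}{\tau}=\int_\tau^\infty\frac{1-F(v)}{v}\,dv=\int_0^1(\ln\rho(t)-\ln\tau)^+dt .
\]
Choose $\tau=\rho(p_y(s))$, taking a limit if $p_y(s)\in\{0,1\}$. The $y$th summand of \eqref{eq:A1} becomes $\int_0^{p_y(s)}\ln\rho$. Its average over $s$ is $P_Y(y)\int_0^1w_y\ln\rho$.

Let $\nu(\tau)=(\E\max\{g,\tau\}^2)^{1/2}\ge\mu(\tau)$. Then $\nu'=\tau G/\nu\le F$ almost everywhere, $\nu(0)=1$, and $\nu(\tau)=\tau$ for large $\tau$. Therefore
\[
\int_0^1\rho=\int_0^\infty(1-F)\le\int_0^\infty(1-\nu')=1 .
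\]
The Gibbs inequality now gives $\int w_y\ln\rho\le\int w_y\ln w_y$. Averaging \eqref{eq:A1} over $s$ yields $\frac12I(U;Y)\le I(U;S)+J$. \hfill$\square$

\section*{Appendix B: Cells and Rare Events}
A \emph{cell} is a tuple $a=(j,y,n,\sigma)$ consisting of a task $j$, a value $y$ of $Y_j$, an integer $n\ge1$, and a sign $\sigma$. We write $j_a,y_a,n_a,\sigma_a$ for its entries. With $p(s)=P_{Y_j|S}(y|s)$, define
\begin{align*}
\sigma=+1:&\quad \mathcal S_a=\{s:2^{-n-1}<p(s)\le2^{-n}\}, &E_a&=\{S\in\mathcal S_a,\ Y_j=y\},\\
\sigma=-1:&\quad \mathcal S_a=\{s:p(s)>\tfrac12,\ 2^{-n-1}<1-p(s)\le2^{-n}\}, &E_a&=\{S\in\mathcal S_a,\ Y_j\ne y\}.
\end{align*}
Put
\[
m_a=\Pr(E_a),\qquad \pi_a=P_{Y_j}(y),\qquad x_a=P_S(\mathcal S_a)/\pi_a ,
\]
and keep only the finitely many cells with $m_a>0$. Then
\begin{equation}\label{eq:mass}
2^{-n_a-1}x_a\pi_a<m_a\le2^{-n_a}x_a\pi_a .
\end{equation}
The event $E_a$ is determined by $(S_{A_j},X_{A_j})$. Cells with the same task and the same sign have disjoint events. For the negative sign this holds because at most one value $y$ has $p(s)>1/2$.

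Below, $\phi(x)=x\ln x-x+1\ge0$.

\begin{lemma}\label{lem:cells}
For each task, $J_j\le70\sum_{a:j_a=j}m_a\ln(1+x_a)$.
\end{lemma}
\textbf{Proof:}
This is an inequality of Hardy type. The function $\psi(x)=x\ln(1+x)$ is increasing and convex on $[0,\infty)$, and $\psi(\kappa x)\le\kappa^2\psi(x)$ for $\kappa\ge1$. Hence
\begin{equation}\label{eq:psi}
\psi\Big(\sum_kz_k\Big)\le\sum_k\frac{\psi(z_k)}{\omega_k}\qquad\text{if }z_k\ge0,\ \omega_k>0,\ \sum_k\omega_k\le1 .
\end{equation}
Also $\phi(1+z)\le\psi(|z|)/\ln2$ for $z\ge-1$. For $z\ge0$ this follows from $\ln(1+z)\le z$, and for $z<0$ from $\phi(1+z)\le z^2$.

Fix $j$ and $y$, let $w$ be the density in \eqref{eq:J}, and put $b=w(1/2)$. We have $|w-1|\le|w-b|+\int_0^1|w-b|$. So \eqref{eq:psi} with weights $1/2,1/2$ and Jensen's inequality give
\[
\int_0^1w\ln w=\int_0^1\phi(w)\le\frac4{\ln2}\int_0^1\psi(|w-b|).
\]
Write $x_{n,\sigma}$ for $x_{(j,y,n,\sigma)}$, with value zero for absent cells. If $t\in(2^{-n-1},2^{-n})$, then
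\[
|w(t)-b|\le\sum_{k\le n}x_{k,+1},\qquad |w(1-t)-b|\le\sum_{k\le n}x_{k,-1}.
\]
Apply \eqref{eq:psi} with $\omega_k=(1-r)r^{n-k}$ and $r=2^{-1/2}$, and sum the geometric series in $n$. This gives
\[
\int_0^1\psi(|w-b|)\le\frac1{(1-r)^2}\sum_{k,\sigma}2^{-k-1}\psi(x_{k,\sigma}).
\]
Multiply by $P_{Y_j}(y)$, use \eqref{eq:mass}, and sum over $y$. The constant is $4/((1-r)^2\ln2)<70$. \hfill$\square$

\medskip
The next lemma says that a rare event usually remains unlikely after a small random set of coordinates is observed, even when the event occurs.

\begin{lemma}\label{lem:rare}
Let $\Omega$ be a finite random vector with independent coordinates, and let $\mathcal T$ be an event determined by $\Omega$ with probability $\eta>0$. Let $D$ be a random set of coordinates, independent of $\Omega$, with $\Pr\{i\in D\}\le\gamma$ for all $i$. Then $q=\Pr(\mathcal T|D,\Omega_D)$ satisfies
\[
\E\big[q\,\one\{q\ge e\eta^{3/4}\}\big]\le4\gamma\eta .
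\]
\end{lemma}
\textbf{Proof:}
The case $\eta=1$ is trivial. Otherwise, \eqref{eq:shearer} with $Q=P_{\Omega|\mathcal T}$ and $\beta_A=\Pr\{D=A\}$ gives $\E\phi(q/\eta)\le\gamma\ln(1/\eta)$. If $q\ge e\eta^{3/4}$, then
\[
\eta\,\phi(q/\eta)\ge q\big(\ln(q/\eta)-1\big)\ge\frac q4\ln(1/\eta).
\]
The claim follows since $\phi\ge0$. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{th:perfect}}
It suffices to construct, for each $\lambda\ge0$, a finite $U$ independent of $S$ with
\begin{equation}\label{eq:goal}
\sum_j\lambda_jI(U;Y_j)\ge\frac{4c}d\sum_j\lambda_jJ_j .
\end{equation}
To see this, note that a finite perfectly private message is a representation of $P_{SY_1\cdots Y_L}$ as a finite mixture of laws $Q$ with $Q_S=P_S$. These laws form a compact set on which $\KL(Q_{Y_j}\|P_{Y_j})$ is continuous. By Carath\'eodory's theorem, the achievable vectors $(I(U;Y_j))_j$ form a compact convex set. If none of them dominated $(4cJ_j/d)_j$, strict separation would give a $\lambda\ge0$ for which \eqref{eq:goal} fails for every $U$.

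\subsection*{Parameters}
Call a cell \emph{heavy} if $x_a>6\cdot2^{n_a/2}$, and \emph{light} otherwise. Negative cells have $x_a\le2$, so they are light. Positive cells have $m_a\le\pi_a$, so $x_a<2^{n_a+1}$ by \eqref{eq:mass}. Hence heavy cells have $n_a\ge4$. Define
\[
t_a=\begin{cases}2^{-n_a},&a\text{ light},\\ e\,2^{-3n_a/4},&a\text{ heavy},\end{cases}
\qquad \tau_a=\frac{t_a}3\le\frac16,\qquad
\theta_a=\ln\Big(1+\frac{m_a}{44\,\tau_a\pi_a}\Big).
\]
By \eqref{eq:mass}, the fraction inside the logarithm is at least $3x_a/88\ge x_a/30$ for a light cell. For a heavy cell it is at least $3\cdot2^{-n_a/4}x_a/(88e)\ge\sqrt{x_a}/33$. In both cases concavity of the logarithm gives
\begin{equation}\label{eq:theta}
\theta_a\ge\tfrac1{66}\ln(1+x_a).
\end{equation}
Arrange the cells of all tasks in one list, in nonincreasing order of $\lambda_{j_a}\theta_a/n_a$. Put $\gamma=1/4000$ and $\alpha=\gamma/d$.

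\subsection*{The mechanism}
The encoder draws the following, independently of each other and of $(S,X)$:
\begin{itemize}
\item a set $R$ that contains each task independently with probability $\alpha$;
\item for each task, a variable $B_j$ uniform on $\{-1,0,+1\}$;
\item for each cell, a variable $\xi_a$ uniform on $(0,1)$.
\end{itemize}
Define
\[
Z_a=\one\{j_a\in R,\ B_{j_a}=\sigma_a\}\,\one_{E_a},\qquad
z_a=\Pr\{Z_a=1\mid R,S,(Z_b)_{b<a}\}.
\]
At most one cell of each task has $Z_a=1$. Let
\[
T_a=\begin{cases}z_a\xi_a,&Z_a=1,\\ z_a+(1-z_a)\xi_a,&Z_a=0,\end{cases}
\qquad V_a=\one\{T_a<\tau_a\}.
\]
The message is $U=(R,V)$, where $V=(V_a)_a$.

Given $R$, $S$ and $(Z_b,\xi_b)_{b<a}$, the variable $T_a$ is uniform on $(0,1)$, and the earlier bits $V_b$ are fixed. So the $V_a$ are independent Bernoulli$(\tau_a)$ variables, jointly independent of $(R,S)$. In particular $I(U;S)=0$.

\subsection*{Correlation of one bit with its event}
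Let $\E_j$ denote expectation given $j\in R$. For a cell $a$ of task $j$, put
\[
C_a=\E_j[\one_{E_a}(V_a-\tau_a)],\qquad \Gamma_a(x)=(1-x)\min\{x,t_a\}.
\]
The function $\Gamma_a$ is concave on $[0,1]$, being the minimum of two concave functions. Let $\mathcal G_a$ be generated by $R$, $S$, and the $Z_b$ with $b<a$ and $j_b\ne j$.

\begin{lemma}\label{lem:bit}
With $p'=\Pr(E_a|\mathcal G_a)$, we have $C_a\ge\frac1{11}\E_j\Gamma_a(p')$.
\end{lemma}
\textbf{Proof:}
Condition on $j\in R$. We have $\E_j[V_a-\tau_a]=0$, and $Z_a=0$ outside $E_a$. Hence
\[
C_a=\E_j\Big[\one_{E_a^c}\Big(\tau_a-\frac{(\tau_a-z_a)^+}{1-z_a}\Big)\Big]
\ge(1-\tau_a)\,\E_j\big[\one_{E_a^c}\min\{z_a,\tau_a\}\big].
\]
Let $\mathcal N$ be the event that $Z_b=0$ for all earlier cells $b$ of task $j$. It contains both $\{Z_a=1\}$ and $\{B_j=0\}$. The variable $B_j$ is independent of $(\mathcal G_a,X)$, so on $\mathcal N$,
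\[
z_a=\frac{p'/3}{\Pr(\mathcal N|\mathcal G_a)}\ge\frac{p'}3 .
\]
Restricting the expectation to $\{B_j=0\}$ gives
\[
C_a\ge\tfrac56\cdot\tfrac13\cdot\tfrac13\,\E_j[(1-p')\min\{p',t_a\}],
\]
and $5/54>1/11$. \hfill$\square$

\subsection*{Interference between tasks}
\begin{lemma}\label{lem:prefix}
Every initial segment $\mathcal P$ of the list satisfies
\[
\sum_{a\in\mathcal P}n_aC_a\ge\frac K{44},\qquad\text{where }K=\sum_{a\in\mathcal P}n_am_a .
\]
\end{lemma}
\textbf{Proof:}
For each task $j$, define
\[
W_j=(Z_b:b\in\mathcal P,\ j_b\ne j),\qquad
D_j=\bigcup_{j'\in R\setminus\{j\}}A_{j'},\qquad
I_j=I(X_{A_j};W_j|R,S).
\]
The variable $W_j$ is a function of $R\setminus\{j\}$, $(S_{D_j},X_{D_j})$ and $(B_{j'})_{j'\ne j}$. Thus conditioning on $j\in R$ changes neither $I_j$ nor the law of $D_j$. The set $D_j$ is independent of $(S,X)$ and contains each component with probability at most $d\alpha=\gamma$.

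For $a\in\mathcal P$ with $j_a=j$, put $p_a=\Pr(E_a|S)$ and $\hat p_a=\Pr(E_a|R,S,W_j)$. Since $\mathcal P$ is an initial segment, $(R,S,W_j)$ determines $\mathcal G_a$. Lemma~\ref{lem:bit} and Jensen's inequality give
\begin{equation}\label{eq:C}
11\,C_a\ge\E_j\Gamma_a(\hat p_a).
\end{equation}

\emph{Step 1: total information.}
Given $(R,S)$, the components of $X$ are independent. So \eqref{eq:shearer} gives
\[
\sum_jI_j\le\sum_jI(X_{A_j};Z_{\mathcal P}|R,S)\le dI(X;Z_{\mathcal P}|R,S)\le d\sum_{a\in\mathcal P}H(Z_a|R,S).
\]
A Bernoulli$(x)$ variable has entropy at most $x\ln(e/x)$. Therefore
\[
H(Z_a|R,S)\le\alpha\,\frac{m_a}3\ln(3e\,2^{n_a+1})\le1.2\,\alpha n_am_a ,
\]
and
\begin{equation}\label{eq:info}
\sum_jI_j\le1.2\,\gamma K .
\end{equation}

\emph{Step 2: heavy cells.}
Let $a$ be heavy and put $q=\Pr(E_a|R,S,X_{D_j})$. Given $(R,S,X_{D_j})$, the variable $W_j$ is independent of $E_a$. So Jensen's inequality gives $\E_j\Gamma_a(\hat p_a)\ge\E_j\Gamma_a(q)$. For each $s\in\mathcal S_a$, apply Lemma~\ref{lem:rare} to the product law $P_{X|S=s}$. There $\eta\le2^{-n_a}$, so $e\eta^{3/4}\le t_a\le e/8$. Since $\Gamma_a(q)\ge(1-t_a)q$ for $q<t_a$,
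\begin{equation}\label{eq:heavy}
\E_j\Gamma_a(\hat p_a)\ge(1-e/8)(1-4\gamma)m_a\ge m_a/2 .
\end{equation}

\emph{Step 3: one light cell.}
For a light cell, $p_a\le t_a\le1/2$. For all $x\in[0,1]$,
\[
\Gamma_a(x)\ge p_a(1-p_a)-(1-p_a)(p_a-x)^+-p_a(x-p_a)^+ .
\]
Given $(R,S)$, the variable $\hat p_a$ has mean $p_a$, so $(p_a-\hat p_a)^+$ and $(\hat p_a-p_a)^+$ have equal conditional means. It follows that
\[
\E_j\Gamma_a(\hat p_a)\ge m_a/2-\E_j(p_a-\hat p_a)^+ .
\]
Let $u_j\in[0,1]$ be the total variation distance between $P_{W_j|R,S,X_{A_j}}$ and $P_{W_j|R,S}$. Fix $(R,S)$ and suppress it from the notation. The event $E_a$ is then determined by $X_{A_j}$, and
\[
\E(p_a-\hat p_a)^+=\sum_w\Big(\E\big[\one_{E_a}\big(P_{W_j}(w)-P_{W_j|X_{A_j}}(w|X_{A_j})\big)\big]\Big)^+\le\E[\one_{E_a}u_j].
\]
Averaging over $(R,S)$ gives
\begin{equation}\label{eq:light}
\E_j\Gamma_a(\hat p_a)\ge m_a/2-\E_j[\one_{E_a}u_j].
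\end{equation}

\emph{Step 4: groups of light cells.}
We need two properties of $u_j$. Pinsker's inequality gives $\E_j[2u_j^2]\le I_j$. Moreover, $u_j$ is a function of $(R,S_{D_j},X_{D_j})$. This holds because, given $R$, the components outside $D_j$ are independent of $(W_j,S_{D_j},X_{D_j})$, so they can be dropped from both conditional laws of $W_j$.

Fix $(j,n,\sigma)$. Let $\mathcal T$ be the disjoint union of the events $E_a$ over the light cells of $\mathcal P$ with these entries, and suppose that there is at least one. There is at most one such cell for each $y$, so \eqref{eq:mass} gives
\[
\eta:=\Pr(\mathcal T)\le6\cdot2^{-n/2}.
\]
Put $q=\Pr(\mathcal T|R,S_{D_j},X_{D_j})$, and apply Lemma~\ref{lem:rare} to the independent pairs $\Omega_i=(S_i,X_i)$. Use $u_j\le1$ where $q\ge e\eta^{3/4}$, and $u_j\le\frac18+2u_j^2$ elsewhere. This gives
\begin{equation}\label{eq:group}
\E_j[\one_{\mathcal T}u_j]=\E_j[qu_j]\le\big(4\gamma+\tfrac18\big)\eta+e\eta^{3/4}I_j .
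\end{equation}
Multiply \eqref{eq:group} by $n$ and sum over $(j,n,\sigma)$. The sum of the numbers $n\eta$ is at most $K$. The total coefficient of each $I_j$ is at most
\[
2e\,6^{3/4}\sum_{n\ge1}n\,2^{-3n/8}<310 .
\]
By \eqref{eq:info},
\[
\sum_{a\in\mathcal P\text{ light}}n_a\E_{j_a}[\one_{E_a}u_{j_a}]\le\big(\tfrac18+376\gamma\big)K\le\frac K4 .
\]
Combining this with \eqref{eq:C}, \eqref{eq:heavy} and \eqref{eq:light} gives $11\sum_{a\in\mathcal P}n_aC_a\ge K/2-K/4$. \hfill$\square$

\subsection*{The utility}
The numbers $\lambda_{j_a}\theta_a/n_a$ are nonnegative and nonincreasing along the list. Lemma~\ref{lem:prefix} and summation by parts therefore give
\begin{equation}\label{eq:abel}
\sum_a\lambda_{j_a}\theta_aC_a\ge\frac1{44}\sum_a\lambda_{j_a}\theta_am_a .
\end{equation}
Fix $j$ and define the test functions
\[
f_y(V)=\sum_{a:\ j_a=j,\ y_a=y}\sigma_a\theta_a(V_a-\tau_a).
\]
For a cell in this sum,
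\[
\E_j[\one\{Y_j=y\}\,\sigma_a(V_a-\tau_a)]=C_a .
\]
Indeed, when $S\notin\mathcal S_a$ we have $T_a=\xi_a$, and the contribution is zero. On $\{S\in\mathcal S_a\}$ the identity is the definition of $C_a$ if $\sigma_a=+1$, and it follows from $\E_j[V_a-\tau_a|S]=0$ if $\sigma_a=-1$.

For $\theta\ge0$ we have $e^{\pm\theta}-1\mp\theta\le\frac12\theta(e^\theta-1)$. By the choice of $\theta_a$,
\[
\pi_a\ln\E e^{\sigma_a\theta_a(V_a-\tau_a)}\le\pi_a\tau_a\big(e^{\sigma_a\theta_a}-1-\sigma_a\theta_a\big)\le\frac{\theta_am_a}{88}.
\]
Condition on $j\in R$. This leaves the laws of $Y_j$ and of $V$ unchanged. Apply the Gibbs inequality to $f_y$ for each $y$, and use the independence of the bits. Since $R$ is independent of $Y_j$,
\[
I(U;Y_j)\ge\alpha\,I(V;Y_j\mid j\in R)\ge\alpha\sum_{a:j_a=j}\theta_a\Big(C_a-\frac{m_a}{88}\Big).
\]
Multiply by $\lambda_j$ and sum over $j$. By \eqref{eq:abel}, \eqref{eq:theta} and Lemma~\ref{lem:cells},
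\[
\sum_j\lambda_jI(U;Y_j)\ge\frac\alpha{88}\sum_a\lambda_{j_a}\theta_am_a
\ge\frac{\sum_j\lambda_jJ_j}{4000\cdot88\cdot66\cdot70\,d}\ge\frac{4c}d\sum_j\lambda_jJ_j .
\]
This is \eqref{eq:goal}. \hfill$\square$

\begin{thebibliography}{15}
\bibitem{src} A. Zamani, S. Daei, T. J. Oechtering, and M. Skoglund, ``Multi-task private semantic communication,'' arXiv:2405.08709, 2024.
\bibitem{shkel} Y. Y. Shkel, R. S. Blum, and H. V. Poor, ``Secrecy by design with applications to privacy and compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 2, pp. 824--843, 2021.
\bibitem{zos} A. Zamani, T. J. Oechtering, and M. Skoglund, ``On the privacy-utility trade-off with and without direct access to the private data,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 3, pp. 2177--2200, 2024.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, pp. 6967--6978, 2018.
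\bibitem{hill} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
\bibitem{flamich} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{li} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{coban} S. E. Coban, Y. Y. Shkel, and E. Telatar, ``Structure and complexity of perfect functional representations,'' arXiv:2611.25094, 2026.
\bibitem{liu} T.-Y. Liu and I-H. Wang, ``Robust privatization with multiple tasks and the optimal privacy-utility tradeoff,'' arXiv:2010.10081, 2020.
\bibitem{multiuser} A. Zamani, T. J. Oechtering, and M. Skoglund, ``Multi-user privacy mechanism design with non-zero leakage,'' arXiv:2211.15525, 2022.
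\bibitem{journal} A. Zamani and M. Skoglund, ``Multi-task semantic communications with bounded privacy leakage constraint,'' \emph{IEEE Trans. Inf. Theory}, as cited in \cite{li}.
\bibitem{madiman} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 6, 2010.
\bibitem{gavinsky} D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Structures \& Algorithms}, vol. 47, no. 1, 2015.
\bibitem{bansal} N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, ``On $k$-column sparse packing programs,'' in \emph{Proc. IPCO}, 2010, pp. 369--382.
\bibitem{rosenblatt} M. Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol. 23, no. 3, pp. 470--472, 1952.
\end{thebibliography}
\end{document}
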